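# A short proof of uniqueness in general independent subspace analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A random vector with finite covariance can be written in linear coordinates as a tuple of independent, irreducible subvectors. By a theorem of Theis, the non-Gaussian subvectors and the Gaussian remainder are unique up to order and changes of basis. We give a short, self-contained proof. After whitening and Gaussian damping, the independent subspaces are exactly the common invariant subspaces of a family of Hessians. A single difference of two Hessians then matches each non-Gaussian component of one decomposition with a component of the other. The proof compares no dimensions, and it uses neither a Darmois–Skitovich theorem nor a separate uniqueness theorem for the Gaussian part. One further lemma removes the moment assumption altogether.

## 1 Independent subspace analysis

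Let $\mathbf X$ be a random vector in $\mathbb R^n$, and write $\mathbf X_V$ for its orthogonal projection onto a subspace $V$. We say that $V$ *splits* $\mathbf X$ if $\mathbf X_V$ and $\mathbf X_{V^\perp}$ are independent. For whitened data, *independent subspace analysis (ISA)* asks for an orthogonal decomposition of $\mathbb R^n$ into splitting subspaces that are as small as possible.

We call $\mathbf X$ *full* if no linear form $\langle t,\mathbf X\rangle$ with $t\ne0$ is almost surely constant. Gaussian vectors may be degenerate, so constants count as Gaussian.

### 1.1 Why another proof?

Uniqueness of ISA [10, theorems 1.2 and 1.8] makes the components a property of the data, whichever algorithm finds them. The argument sketched in [10] has three stages. It first removes the Gaussian part by the uniqueness theorem for non-Gaussian subspace analysis [11]. A chain of lemmata then sorts the components by dimension and reduces the problem to two of them. Finally, a rank argument and a factorization of the characteristic function settle that case.

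We replace all three stages by one calculus lemma and the single inclusion (3) below. Beyond calculus, linear algebra and elementary properties of independence, we need only one textbook fact:

> **(U)** A probability law on a Euclidean space whose moment generating function is finite everywhere is determined by that function.

### 1.2 Previous approaches to uniqueness

Comon [3] treated one-dimensional components by means of the Darmois–Skitovich theorem, and Cardoso [2] proposed the multidimensional model. The formulation by irreducible components and the general theorem are due to Theis [10]. Gutch and Theis gave a further sketch in [5] and a complete proof, for finite covariance, in [6].

Uniqueness can also be deduced, after whitening, from a theorem of Courtade [4, theorem 6], which builds on work of Valdimarsson [12] and describes the measures that split along several given subspaces. Its proof passes through Gaussian smoothing, a first-moment bound and a growth estimate for the gradient of the log-density. We need no such estimates.

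Our tools have a history. Reading independence from the Hessian of a logarithm goes back to Lin [7], Yeredor [13] and Theis [9]. Gaussian damping was introduced into independent component analysis by Anderson, Goyal, Nandi and Rademacher [1]. Up to a quadratic polynomial, our function $F$ is also the smoothed log-density used in [4]. The matching step follows the pattern of the classical proof that the simple ideals of a semisimple Lie algebra are unique. The contribution here is to combine these ideas in lemma 1.3, from which the whole theorem follows in a few lines.

### 1.3 Uniqueness of general ISA

**Definition 1.1** (after [10]). *A random vector is* irreducible *if no invertible linear map turns it into a pair of independent vectors of positive dimension. An* ISA *of $\mathbf X$ is an invertible matrix $\mathbf W$, divided into blocks of rows $\mathbf W_1,\dots,\mathbf W_k$, whose* components *$\mathbf S_i=\mathbf W_i\mathbf X$ are irreducible and mutually independent.¹ Its* Gaussian part *$\mathbf S_G$ is the possibly empty tuple of all its Gaussian components.*

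**Theorem 1.2** (Existence and uniqueness of ISA). *Every random vector $\mathbf X$ with finite covariance has an ISA. Any two ISAs $\mathbf W,\mathbf W'$ have the same number $r$ of non-Gaussian components, and after reordering the components,*

$$\mathbf S'_i=\mathbf L_i\mathbf S_i+c_i\quad\text{almost surely},\qquad i\in\{1,\dots,r,G\},\tag{1}$$

*with invertible matrices $\mathbf L_i$ and constant vectors $c_i$. If $\mathbf X$ is full, then all $c_i=0$ and $\mathbf W'=\operatorname{diag}(\mathbf L_1,\dots,\mathbf L_r,\mathbf L_G)\,\mathbf W$.*

An irreducible Gaussian is one-dimensional, as one sees by diagonalizing its covariance. Hence the two ISAs agree in the dimensions of all components. The statement covers theorem 1.8 of [10], including singular covariance.² It also covers theorem 1.2 of [10], since a vector without a Gaussian independent component is full.

We derive the theorem from the following lemma, which is proved in section 2.

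**Lemma 1.3.** *For every full random vector $\mathbf X$ in $\mathbb R^n$ there are $n\times n$ matrices $\mathbf H(t)$, $t\in\mathbb R^n$, with two properties.*

*(i) A subspace $V$ splits $\mathbf X$ if and only if $\mathbf H(t)V\subseteq V$ for all $t$.*

*(ii) If $V$ splits $\mathbf X$ and $\mathbf X_V$ is not Gaussian, then for some $t$ the matrix $\mathbf D=\mathbf H(t)-\mathbf H(0)$ is nonzero and has its range in $V$.*

*Proof of theorem 1.2: existence, and uniqueness for full $\mathbf X$.* Among all ways of turning $\mathbf X$ by an invertible matrix into independent vectors of positive dimension, choose one with the most parts. Each part is irreducible, so an ISA exists.

Now let $\mathbf X$ be full. Then $\mathbf C=\operatorname{Cov}(\mathbf X)$ is positive definite, and every ISA satisfies

$$\mathbf W_i\mathbf C\mathbf W_j^\top=0\qquad(i\ne j).\tag{2}$$

Replace $\mathbf X,\mathbf W,\mathbf W'$ by $\mathbf C^{-1/2}\mathbf X,\mathbf W\mathbf C^{1/2},\mathbf W'\mathbf C^{1/2}$, which changes no component. By (2), the row spaces $V_i$ of the $\mathbf W_i$ now form an orthogonal decomposition of $\mathbb R^n$. The vectors $\mathbf S_i$ and $\mathbf X_{V_i}$ are linear images of each other, so each $V_i$ splits $\mathbf X$. Moreover, $V_i$ is minimal: if a subspace $0\ne U\subsetneq V_i$ split $\mathbf X$, then $\mathbf X_U$ and $\mathbf X_{V_i\cap U^\perp}$ would be independent, and $\mathbf S_i$ would be reducible. The same holds for the row spaces $V'_j$ of the $\mathbf W'_j$.

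Suppose that $\mathbf S_i$ is not Gaussian, and take $\mathbf D$ from (ii) for $V=V_i$. The $V'_j$ span $\mathbb R^n$, so $\mathbf D$ is nonzero on one of them. It maps this $V'_j$ into $V_i$ by (ii), and into $V'_j$ by (i). Thus

$$0\ne\mathbf DV'_j\subseteq V_i\cap V'_j.\tag{3}$$

An intersection of invariant subspaces is invariant, so $V_i\cap V'_j$ splits $\mathbf X$ by (i). Minimality gives $V_i=V_i\cap V'_j=V'_j$. In particular, $\mathbf S'_j$ is not Gaussian either.

By symmetry, the non-Gaussian components of the two ISAs have the same row spaces. The orthogonal complement of their sum is the row space of both Gaussian parts. Two matrices of full row rank with the same row space differ by an invertible left factor, and these factors are the $\mathbf L_i$. $\square$

### 1.4 Dealing with constants

A singular covariance only adds constant components.

*Proof of theorem 1.2: uniqueness for general $\mathbf X$.* The claim is trivial for constant $\mathbf X$, so we exclude that case. A constant is independent of everything, so an irreducible vector is either full or a one-dimensional constant. Delete the constant components from $\mathbf W\mathbf X$ and $\mathbf W'\mathbf X$, and call the remaining vectors $\mathbf T$ and $\mathbf T'$. Both are full, because a sum of independent variables is constant only if every summand is.

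Each of $\mathbf T,\mathbf T'$ is almost surely an affine function of the other, by way of $\mathbf X$. An affine map that fixes a full vector almost surely is the identity, so these two functions are mutually inverse. Hence $\mathbf T'=\mathbf M\mathbf T+c$ with $\mathbf M$ invertible.

Now $\mathbf I$ and $\mathbf M$ are two ISAs of the full vector $\mathbf T$, and the case already proved gives (1) for $\mathbf T$ and $\mathbf T'$. We deleted $n-\dim\mathbf T$ constants on each side. To restore them, extend $\mathbf L_G$ by an identity block and $c_G$ by their differences. $\square$

## 2 Joint block diagonalization of damped Hessians

It remains to prove lemma 1.3. Let $\mu$ be the law of $\mathbf X$, and let $\mathbf Y$ have the *damped* probability law

$$\nu(dx)\propto e^{-|x|^2/2}\,\mu(dx).$$

Define

$$F(t):=\log E\,e^{\langle t,\mathbf Y\rangle},\qquad\mathbf H(t):=\nabla^2F(t).$$

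For each $k\ge0$, the function $|x|^ke^{\langle t,x\rangle-|x|^2/2}$ is bounded in $x$, locally uniformly in $t$. So the expectation is finite, positive and smooth in $t$. Thus $F$ is smooth on all of $\mathbb R^n$, with $F(0)=0$, $\nabla F(0)=E\mathbf Y$ and $\mathbf H(0)=\operatorname{Cov}(\mathbf Y)$.

### 2.1 Splitting as invariance

*Proof of lemma 1.3(i).* We show that the following are equivalent, where $v,w,t$ range over $V,V^\perp,\mathbb R^n$ respectively:

- (a) $V$ splits $\mathbf X$.
- (b) $V$ splits $\mathbf Y$.
- (c) $F(v+w)=F(v)+F(w)$.
- (d) $\langle w,\mathbf H(t)v\rangle=0$.

The weight $e^{-|v+w|^2/2}=e^{-|v|^2/2}e^{-|w|^2/2}$ factorizes. Multiplying or dividing by it therefore preserves product measures on $V\times V^\perp$, which gives (a)⇔(b).

The function $e^{F(v)+F(w)}$ is the moment generating function of the product of the laws of $\mathbf Y_V$ and $\mathbf Y_{V^\perp}$. So (b)⇔(c) by (U).

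Differentiating (c) in $v$ and in $w$ gives (d). The converse follows from

$$F(v+w)-F(v)-F(w)=\int_0^1\!\!\int_0^1\langle w,\mathbf H(av+bw)v\rangle\,da\,db.$$

Finally, (d) says precisely that $\mathbf H(t)V\subseteq V$ for all $t$. $\square$

### 2.2 Recovering a non-Gaussian block

*Proof of lemma 1.3(ii).* Let $V$ split $\mathbf X$, and let $\mathbf H_1,\mathbf H_2$ be the Hessians of the restrictions of $F$ to $V,V^\perp$. By (c), in block form with respect to $V\oplus V^\perp$,

$$\mathbf H(v+w)=\begin{pmatrix}\mathbf H_1(v)&0\\0&\mathbf H_2(w)\end{pmatrix},\qquad\text{so}\qquad\mathbf H(v)-\mathbf H(0)=\begin{pmatrix}\mathbf H_1(v)-\mathbf H_1(0)&0\\0&0\end{pmatrix}.$$

For every $v\in V$, this difference has its range in $V$. Suppose it always vanishes. Then $F(v)=\langle v,E\mathbf Y\rangle+\frac12\langle v,\operatorname{Cov}(\mathbf Y)v\rangle$ on $V$, so $\mathbf Y_V$ is Gaussian by (U). It is nondegenerate on $V$, because $\mathbf X$ is full and $\mu,\nu$ have the same null sets.

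Since $\mu$ is a product measure, the law of $\mathbf X_V$ is proportional to $e^{|v|^2/2}$ times the law of $\mathbf Y_V$. It therefore has a density $e^q$ on $V$, where $q$ is a polynomial of degree at most two. Integrability forces the quadratic part of $q$ to be negative definite. So $\mathbf X_V$ is Gaussian, contrary to the hypothesis. $\square$

This completes the proof of theorem 1.2. The remaining sections are supplements.

## 3 ISA without moments

Lemma 1.3 assumes no moments, and the covariance served only to supply a positive definite matrix satisfying (2). Such a matrix always exists, which gives a stronger result.

**Theorem 3.1.** *Theorem 1.2 holds for every random vector in $\mathbb R^n$.*

The proofs in sections 1.3 and 1.4 apply unchanged once $\mathbf C$ is taken from the next lemma.

**Lemma 3.2.** *For every full $\mathbf X$ there is a symmetric positive definite matrix $\mathbf C$ such that (2) holds for all ISAs of $\mathbf X$.*

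The idea of orthogonalizing by the second moments of a body with sign symmetries comes from [1], whose centroid body requires first moments. Symmetrized scatter matrices are block diagonal for a similar reason [8]. We use a set defined by the characteristic function.

*Proof.* Let $\varphi$ be the characteristic function of $\mathbf X$, and put $m(t):=\min_{0\le s\le1}|\varphi(st)|$. Then $m$ is continuous and $m(0)=1$.

If $m(t)=1$ and $\tilde{\mathbf X}$ is an independent copy of $\mathbf X$, then taking $s=1/k$ shows that $\langle t,\mathbf X-\tilde{\mathbf X}\rangle\in2\pi k\mathbb Z$ almost surely for every integer $k\ge1$. So $\langle t,\mathbf X\rangle$ is constant, and $t=0$ by fullness. Hence $\gamma:=\max_{|t|=1}m(t)<1$. Since $m$ is nonincreasing along rays from $0$, the set $K:=\{t:m(t)>\gamma\}$ is a bounded open neighbourhood of $0$. Define the positive definite matrix

$$\mathbf C:=\Big(\int_Ktt^\top dt\Big)^{-1}.$$

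Fix an ISA and an index $i$. Let $V$ be the row space of $\mathbf W_i$, and let $U$ be the sum of the other row spaces. Define the linear involution $\mathbf R(v+u):=v-u$ for $v\in V$, $u\in U$. By independence,

$$|\varphi(v-u)|=|\varphi(v)|\,|\overline{\varphi(u)}|=|\varphi(v+u)|,$$

so $\mathbf RK=K$. As $|\det\mathbf R|=1$, substitution in the integral gives $\mathbf R\mathbf C^{-1}\mathbf R^\top=\mathbf C^{-1}$, that is, $\mathbf R^\top\mathbf C\mathbf R=\mathbf C$. Therefore $v^\top\mathbf Cu=(\mathbf Rv)^\top\mathbf C(\mathbf Ru)=-v^\top\mathbf Cu$, which proves (2). $\square$

## 4 Examples

The first example shows why we damp. It is tempting to use the Hessian of $\log\varphi$ near the origin instead, but then lemma 1.3(i) fails. The density $p(x)\propto(\sin(x/4)/x)^4$ has finite variance, and its characteristic function $\hat p$ vanishes outside $[-1,1]$. The planar density

$$p(x)p(y)(1+\cos3x\cos3y)$$

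has both marginals equal to $p$, so its coordinates are dependent. Yet its characteristic function equals $\hat p(s)\hat p(t)$ for $|s|,|t|<2$. An argument with characteristic functions must therefore reach beyond their zeros. This difficulty does not arise for $F$, which is defined everywhere.

The second example shows that pairwise independence alone would not suffice in definition 1.1. Let $\mathbf X$ be uniform on the eight points of $\{\pm1\}^4$ with coordinate product $1$. Its coordinates are pairwise independent and non-Gaussian, and $\operatorname{Cov}(\mathbf X)=\mathbf I$. With $\mathbf 1=(1,1,1,1)^\top$, the reflection $\mathbf W=\mathbf I-\frac12\mathbf 1\mathbf 1^\top$ exchanges $\pm\mathbf 1$ and fixes the other six points. So $\mathbf W\mathbf X$ also has pairwise independent coordinates, although no entry of $\mathbf W$ is zero.

## 5 Conclusion

Uniqueness of ISA rests on two properties of the damped Hessians. Their common invariant subspaces are the splitting subspaces, so two minimal splitting subspaces that meet nontrivially coincide. A non-Gaussian block of the Hessian can be varied while the other blocks stay fixed, which forces its subspace to meet one of the subspaces of any other ISA. The Gaussian part is then determined as an orthogonal complement. Neither property involves moments, and with lemma 3.2 in place of whitening the theorem holds for arbitrary random vectors.

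## Footnotes

¹ The definition in [10] says "pairwise independent", and each $\mathbf S_i$ is then taken to be an independent component. This means $\mathbf X=\mathbf A(\mathbf S_i,\mathbf Z)$ with $\mathbf A$ invertible and $\mathbf Z$ independent of $\mathbf S_i$. For finite covariance, the two requirements together amount to mutual independence: the other $\mathbf S_j$ are uncorrelated with $\mathbf S_i$, hence affine functions of $\mathbf Z$. With the first requirement alone the theorem is false, as section 4 shows.

² The $c_i$ also vanish for centred $\mathbf X$, by taking expectations. They cannot be dropped in general: for a non-Gaussian scalar $Z$, both $(Z,1)$ and $(Z+1,1)$ arise from ISAs of $(Z,1)$.
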